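# On folding methods for estimating rapidly oscillating densities

Claude

*Autonomous unpublished manuscript*

Hall and Patil (1995) showed that wavelet thresholding recovers a periodic density, with $r\ge1$ derivatives and unknown frequency $\omega=o(n/\log n)$, with mean integrated square error $O\{(\omega n^{-1}\log n)^{2r/(2r+1)}\}$. We construct one estimator whose error on the same class is $O(n^{-2r/(2r+1)}+n^{-1}\log\omega)$, for every $\omega\ge1$. This rate, truncated at 1, is optimal when the frequency is known only to within a factor of 2. For periodic Sobolev shapes, and $\omega\to\infty$, we determine the exact asymptotic minimax risk and show that the same estimator attains it. The risk is Pinsker's until $\log\omega$ reaches a critical multiple of $n^{1/(2r+1)}$. It is then given by an extremal problem, later by $2n^{-1}\log\omega$, and finally by an entropy constraint when $\log\omega$ is of size $n$. These formulae extend to finitely many frequencies acting on unknown intervals.

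Keywords: adaptation; density estimation; frequency; minimax risk; periodic function; Pinsker's constant; thresholding; wavelet

## 1. Introduction

The usual theory of curve estimation measures the difficulty of a problem by the size of a derivative. By that measure a rapidly oscillating density is hard to estimate, since oscillation at frequency $\omega$ multiplies the $r$th derivative by $\omega^r$. Hall and Patil (1995) used such densities to exhibit the adaptivity of wavelet methods. They took $f(x)=1+\gamma(\omega x)$ on $(0,1)$, where $\gamma$ has period 1 and a bounded $r$th derivative. Their Theorem 3.1 states that if $\omega=o(n/\log n)$, then a thresholded estimator $\tilde f$ with primary resolution $p$, and suitable threshold and truncation, satisfies

$$\sup_f \mathrm E\int(\tilde f-f)^2=\{1+o(1)\}n^{-1}p+O\{(\omega n^{-1}\log n)^{2r/(2r+1)}\}.\tag{1.1}$$

Fan *et al.* (1999) pursued this theme for pointwise risk. Logarithmic penalties such as that in (1.1) were later removed by block thresholding; see Hall *et al.* (1998), Cai (1999) and Cai and Zhou (2009). The power of $\omega$ remains, because these methods estimate each cycle afresh.

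If $\omega$ were known we could superimpose the cycles, or 'fold' the data. Our aim is to find exactly what it costs not to know $\omega$. We show that, for $r\ge1$ and all $\omega\ge1$, the right-hand side of (1.1) can be replaced by

$$O(n^{-2r/(2r+1)}+n^{-1}\log\omega),\tag{1.2}$$

using an estimator that is told neither $\omega$ nor $r$. When $\omega\to\infty$ and $\gamma$ ranges over a Sobolev ball, that estimator is asymptotically minimax, constant included, however fast $\omega$ grows.

Several lines of earlier work are close to ours. For a fixed periodic regression function, Hall *et al.* (2000) showed that ignorance of the period has no first-order effect on estimation of the shape. Golubev (1988) and Castillo (2007) studied efficient estimation of the period itself. In our setting the frequency may be exponentially large, and the oscillation may be too weak for its frequency to be found at all.

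For a given class of shapes, a bound of the order (1.2) could also be sought from general entropy or model selection theorems (Yang and Barron 1999; Baraud and Birgé 2014). It parallels the rate for sparse additive regression (Raskutti *et al.* 2012). Those results do not give constants.

The possible frequencies also resemble the channels in the Gaussian detection problem of Ingster and Lepski (2003). There the rate changes when the logarithm of the number of channels reaches $n^{1/(2r+1)}$; see also Kotekal and Gao (2023). Gayraud and Ingster (2012) obtained sharp detection constants below that level. We require constants for estimation, at and above that level, with a continuum of dependent, non-Gaussian 'channels'.

Section 2 defines the classes and shows that wavelet shrinkage cannot remove the power of $\omega$ from (1.1). Section 3 describes our estimator and states the main results. The proofs are in the Appendix.

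## 2. Oscillating densities and wavelet estimators

### 2.1. SUMMARY

Section 2.2 introduces two classes of shapes and the operation of folding. Section 2.3 gives a lower bound for wavelet shrinkage.

### 2.2. DEFINITIONS AND BASIC PROPERTIES

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,1)$, and write $\|\cdot\|$ for the norm of $L^2(0,1)$. Put $e_0=1$ and, for $k\ge1$, $e_k(u)=2^{1/2}\cos2\pi ku$ and $e_{-k}(u)=2^{1/2}\sin2\pi ku$. A *shape* is a continuous function $\gamma\ge-1$ with period 1 and mean zero. Its coefficients are $\theta_k=\int_0^1\gamma e_k$.

For real $r\ge1$ and $L>0$, let $\mathscr S=\mathscr S(r,L)$ be the class of shapes with

$$\sum_k|2\pi k|^{2r}\theta_k^2\le L.$$

For integer $r\ge1$, $0<a\le1$ and $b>0$, let $\mathscr H=\mathscr H(r,a,b)$ be the class of $r$-times differentiable shapes with $|\gamma|\le a$ and $|\gamma^{(r)}|\le b$. Then $\mathscr H\subseteq\mathscr S(r,L)$ with $L=b^2$. The symbol $\Gamma$ stands for either class, and $C$ for a generic constant not depending on $n$, $\gamma$ or the frequency. By the Cauchy–Schwarz inequality,

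$$\sum_k|\theta_k|\le C,\qquad\sum_{|k|>n^2}|\theta_k|\le C/n,\qquad|\gamma(u)-\gamma(u')|\le C|u-u'|^{1/2}.\tag{2.1}$$

For real $\nu\ge1$ put $f_{\gamma,\nu}(x)=c\{1+\gamma(\nu x)\}$, where $c$ makes this a density on $(0,1)$. If $\nu$ is an integer then $c=1$. Define

$$\mathscr F(\Gamma,\omega)=\{f_{\gamma,\nu}:\ \gamma\in\Gamma,\ \max(1,\omega/2)\le\nu\le\omega\}.$$

For $\omega\ge1$, Hall and Patil's class $\mathscr F_\omega(a_1,a_2,a_3)$ is contained in $\mathscr F(\mathscr H,\omega)$, with $a=a_1a_3$ and $b=a_2a_3$. The maximum risk of an estimator $\check f$, and the minimax risk, are

$$R_n(\check f;\Gamma,\omega)=\sup_{f\in\mathscr F(\Gamma,\omega)}\mathrm E\|\check f-f\|^2,\qquad R_n(\Gamma,\omega)=\inf_{\check f}R_n(\check f;\Gamma,\omega).$$

In particular, $R_n(\Gamma,1)$ is the minimax risk for estimating the shape directly. Throughout, $N=n^{1/(2r+1)}$, so that $N/n=n^{-2r/(2r+1)}$.

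To fold at frequency $\alpha\ge1$ is to replace $X_i$ by the fractional part of $\alpha X_i$. The folded values have density

$$h_\alpha(u)=\alpha^{-1}\sum_{j\ge0:\ u+j<\alpha}f\{(u+j)/\alpha\},\qquad0\le u<1.\tag{2.2}$$

Let $\mu_\alpha$ denote $h_\alpha$ in the case $f\equiv1$, extended periodically. For any $F$ of period 1,

$$\int_0^1F(\alpha x)\,\mathrm dx=\int_0^1F\mu_\alpha,\qquad\tfrac12\le\mu_\alpha\le2,\qquad|\mu_\alpha-1|\le1/\alpha.\tag{2.3}$$

Hence $\frac12\le c\le2$ and $|c-1|\le2/\nu$.

### 2.3. WOULD A BETTER THRESHOLD RULE SUFFICE?

Let $\phi$ and $\psi$ be the bounded, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis. For non-random $p=p(n)\ge1$ put $p_k=2^kp$, $\phi_\ell(x)=p^{1/2}\phi(px+\ell)$ and $\psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx+\ell)$. Let $\hat b_\ell$ and $\hat b_{k\ell}$ be the sample means of these functions, and consider

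$$\tilde f=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k\ge0}\sum_\ell W_{k\ell}\hat b_{k\ell}\psi_{k\ell}.\tag{2.4}$$

The weights $W_{k\ell}\ge0$, finitely many of them non-zero, may depend in any way on the data and on $\omega$. Hard, soft and block thresholding all have this form.

**Proposition 2.1** *If $\omega=o(n)$ is a positive integer, then every estimator (2.4) satisfies*

$$\liminf_{n\to\infty}\,(n/\omega)^{2r/(2r+1)}\sup_{\gamma\in\mathscr H}\mathrm E\|\tilde f-f_{\gamma,\omega}\|^2>0.$$

Thus a gain of more than a logarithmic factor over (1.1) needs a different kind of estimator.

## 3. Folded estimators

### 3.1. SUMMARY

Section 3.2 constructs the estimator, and Section 3.3 defines the constants in its risk. The main theorems are in Section 3.4. Section 3.5 allows the frequency and shape to change with location.

### 3.2. CONSTRUCTION

Put $\hat f\equiv1$ if $n<10$. Otherwise let $m=n-\lceil n/\log n\rceil$, and write $\alpha X$ for the vector of fractional parts of $\alpha X_1,\dots,\alpha X_m$. Let $\mathscr G$ be the set of multiples of $n^{-2}$ in $[1,\infty)$. Call $(M,s)$ *admissible* if $M\in\{1,\dots,n\}$ and $s\in[1,n]$ is a multiple of $n^{-1}$.

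Let $g_1,g_2,\dots$ enumerate the strictly positive finite sums $1+\sum_{k\ne0}q_ke_k$ with rational $q_k$. For $u\in[0,1)^m$ put $Y_k=m^{-1/2}\sum_ie_k(u_i)$. The *scores* are the functions

$$S_{M,s}(u)=\sum_{0<|k|\le M}(1-|k/M|^{2s})Y_k^2,\qquad S_j(u)=\sum_{i=1}^m\log g_j(u_i),$$

for admissible $(M,s)$ and $1\le j\le n$. Ties below are broken by any fixed rule.

*Step 1: search.* For each score $S$ and each integer $0\le\ell\le n^2$, find the point $\hat\alpha\in\mathscr G\cap[2^\ell,2^{\ell+1})$ that maximizes $S(\alpha X)$.

*Step 2: list.* Let $\mathscr L$ consist of the points of $\mathscr G$ which either do not exceed $n^2$, or lie within $n+1$ of $j\hat\alpha/k$ for some $\hat\alpha$ from Step 1 and some integers $1\le j,k\le3n^2$.

*Step 3: fold and smooth.* For $\alpha\in\mathscr G$ and admissible $(M,s)$ put

$$\hat f_{\alpha,M,s}(x)=\sum_{|k|\le M}(1-|k/M|^s)\,\hat\theta_k(\alpha)\,e_k(\alpha x),\qquad\hat\theta_k(\alpha)=\frac1m\sum_{i=1}^m\frac{e_k(\alpha X_i)}{\mu_\alpha(\alpha X_i)}.$$

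The *candidates* are the constant 1 and those $\hat f_{\alpha,M,s}$ with $\alpha\in\mathscr L$. All candidates are truncated to $[0,\log n]$.

*Step 4: select.* Let $\hat f$ be the candidate $g$ that minimizes $\|g\|^2-2(n-m)^{-1}\sum_{i>m}g(X_i)$.

The search need not find the true frequency. It is enough that it find one in nearly rational ratio with it. The number of candidates is bounded by a fixed power of $n$, so the final selection costs very little.

Some ingredients are borrowed. Scores like $S_{M,s}$ are used in searching for pulsars (Bickel *et al.* 2008), and their weights are those of Ermakov's (1990) minimax test. The weights in Step 3 are Pinsker's (1980). Holding out a small subsample so as to preserve sharp constants follows Rigollet and Tsybakov (2007).

### 3.3. THE CONSTANTS

Pinsker's constant is $P=2rT_0/(r+1)$, where $T_0$ solves

$$L(2\pi T_0)^{-2r}=\frac{2rT_0}{(r+1)(2r+1)}.\tag{3.1}$$

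Equivalently, $P=\{L(2r+1)\}^{1/(2r+1)}[r/\{\pi(r+1)\}]^{2r/(2r+1)}$.

For $K\ge0$ let $D(K)$ be the supremum of $2\int_0^\infty v$ over functions $v\ge0$ satisfying

$$2\int_0^\infty(2\pi t)^{2r}v(t)\,\mathrm dt\le L,\qquad\int_0^\infty\{v-\log(1+v)\}\le K.\tag{3.2}$$

When $K>0$ the supremum is attained at

$$v=\frac{\beta w}{1-\beta w},\qquad w(t)=\{1-(t/T)^{2r}\}_+,\tag{3.3}$$

where $0<\beta<1$ and $T>0$ give equality in both parts of (3.2).

To verify this, let the first equality define $T$ as a continuous function of $\beta$. As $\beta\to0$ we have $T\asymp\beta^{-1/(2r+1)}$, so both $\int v$ and the second integral in (3.2) tend to zero. As $\beta\to1$ we have $v(Tx)\uparrow x^{-2r}-1$ on $(0,1)$, so $T$ has a positive limit and the second integral diverges. Hence a suitable $\beta$ exists. For each $t$, the value $v(t)$ maximizes the concave function $x\mapsto\beta\{1-(t/T)^{2r}\}x-x+\log(1+x)$ over $x\ge0$. Integrating over $t$ proves optimality.

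The constraints are convex, so $D$ is concave and non-decreasing. We have just seen that $D(0+)=0=D(0)$, and clearly $D(K)>2K$ for $K>0$. Thus $D$ is continuous and strictly increasing, and there is a unique $K^*\in(0,P/2)$ with $D(K^*)=P$. From (3.3), with $D=D(K)$,

$$2\int w(1+v)=D/\beta,\qquad2\int wv=D-L(2\pi T)^{-2r},\qquad-\int\log(1-\beta w)=\int\log(1+v)=\tfrac12D-K.\tag{3.4}$$

Finally put $I(\gamma)=\int_0^1(1+\gamma)\log(1+\gamma)$ and

$$H(\rho)=\sup\{\|\gamma\|^2:\ \gamma\in\Gamma,\ I(\gamma)\le\rho\},\qquad0<\rho\le\infty.$$

For $0<\tau<1$ convexity gives $I(\tau\gamma)\le\tau I(\gamma)$, whence $\tau^2H(\rho)\le H(\tau\rho)\le H(\rho)$. So $H$ is positive and continuous.

### 3.4. LIMIT THEOREMS FOR $\hat f$

**Theorem 3.1** *Let $\Gamma$ be $\mathscr S(r,L)$ or $\mathscr H(r,a,b)$, with $r\ge1$. There are positive constants $C_1,C_2,n_0$, depending only on $\Gamma$, such that for all $n\ge n_0$ and all real $\omega\ge1$,*

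$$C_1\Delta\le R_n(\Gamma,\omega)\le R_n(\hat f;\Gamma,\omega)\le C_2\Delta,\qquad\Delta=\min\{1,\ n^{-2r/(2r+1)}+n^{-1}\log\omega\}.$$

**Theorem 3.2** *Let $r\ge1$ and $\omega=\omega(n)\to\infty$.*

*(i) If $N^{-1}\log\omega\to K\in[0,\infty)$, then*

$$R_n(\hat f;\mathscr S,\omega)\sim R_n(\mathscr S,\omega)\sim\max\{P,D(K)\}\,n^{-2r/(2r+1)}.$$

*(ii) If $N^{-1}\log\omega\to\infty$ and $n^{-1}\log\omega\to0$, then for either class,*

$$R_n(\hat f;\Gamma,\omega)\sim R_n(\Gamma,\omega)\sim2n^{-1}\log\omega.$$

*(iii) If $n^{-1}\log\omega\to\rho\in(0,\infty]$, then for either class, $R_n(\hat f;\Gamma,\omega)$ and $R_n(\Gamma,\omega)$ converge to $H(\rho)$.*

*(iv) There is $\kappa=\kappa(r,a,b)>0$ such that if $\log\omega\le\kappa N$, then $R_n(\mathscr H,\omega)\sim R_n(\mathscr H,1)$. This risk is attained by a version of $\hat f$ that uses $(r,a,b)$ but not $\omega$.*

*Remark 3.1*
Throughout the range $1\le\omega=o(n/\log n)$, Theorem 3.1 removes from (1.1) both the logarithm and the frequency. For example, if $r=2$ and $\omega\sim n^{1/2}$ is an integer, wavelet shrinkage can do no better than $n^{-2/5}$, whereas $\hat f$ achieves $n^{-4/5}$. Uniformly consistent estimation over $\mathscr F(\Gamma,\omega)$ is possible if and only if $\log\omega=o(n)$.

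*Remark 3.2*
Efromovich and Pinsker (1982) showed that $R_n(\mathscr S,1)\sim Pn^{-2r/(2r+1)}$. In case (i), therefore, ignorance of the frequency costs nothing to first order if and only if $K\le K^*$. Part (iv) shows that it also costs nothing on Hall and Patil's own class, for all diverging frequencies in their range and far beyond it.

*Remark 3.3*
The two costs in (i) combine through their maximum, not their sum. A shape with $\|\gamma\|^2$ appreciably above $D(K)N/n$ reveals its frequency, and is then estimated with Pinsker's risk. A weaker shape can be ignored, at a cost of $\|\gamma\|^2$.

*Remark 3.4*
Every sequence $\omega\to\infty$ has a subsequence covered by (i), (ii) or (iii), so the description for $\mathscr S$ is complete. For $\mathscr H$ we do not evaluate the constant in $R_n(\mathscr H,1)$, and when $N^{-1}\log\omega$ has a finite limit exceeding $\kappa$ we obtain only the order of the risk.

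*Remark 3.5*
The gain comes from periodicity, but little is lost by looking for it. Add to the candidates any estimator $\tilde f$ computed from $X_1,\dots,X_m$, such as a block thresholded one. The theorems are unaffected. By Lemma A.1, for all densities bounded by $\log n$, periodic or not,

$$\mathrm E\|\hat f-f\|^2\le\{1+o(1)\}\mathrm E\|\tilde f-f\|^2+O\{n^{-1}(\log n)^4\}.$$

*Remark 3.6*
The full search is of theoretical interest only. If it is known that $\omega\le n^d$ for a fixed $d$, then Step 1 may be confined to $2^\ell\le n^d$, and $\hat f$ requires polynomially many operations. In the range of (1.1), Step 1 may be omitted.

### 3.5. SEVERAL FREQUENCIES

Hall and Patil were motivated by densities with different frequencies in different places. Fix $0=t_0<\dots<t_J=1$ and positive masses $\pi_1,\dots,\pi_J$ adding to 1, and put $l_j=t_j-t_{j-1}$. Let $\mathscr F^*$ be the class of densities

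$$f(x)=\pi_jl_j^{-1}f_j\{(x-t_{j-1})/l_j\}\quad\text{for }t_{j-1}<x<t_j,\qquad f_j\in\mathscr F(\Gamma_j,\omega_j).$$

The classes $\Gamma_j$ may have different smoothness.

**Theorem 3.3** *Suppose each pair $(\Gamma_j,\omega_j)$ is covered by one of parts (i)–(iii) of Theorem 3.2. Then the minimax risk over $\mathscr F^*$ is asymptotic to*

$$\sum_{j=1}^J\pi_j^2\,l_j^{-1}R_{\lfloor n\pi_j\rfloor}(\Gamma_j,\omega_j).$$

*It is attained by an estimator that uses no knowledge of $J$, $t_j$, $\pi_j$, $\Gamma_j$ or $\omega_j$.*

## Appendix: Proofs

Throughout, $n$ is large, and constants may depend on a fixed small $\epsilon>0$. The arguments apply along any sequence of pairs $(n,\omega)$ with $n\to\infty$.

### A.1. PRELIMINARY LEMMAS

**Lemma A.1** *Suppose $f\le\log n$, and Step 4 is applied to at most $Q$ candidates which take values in $[0,\log n]$ and are independent of $X_{m+1},\dots,X_n$. Then the selected candidate $\hat g$ satisfies*

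$$\mathrm E\|\hat g-f\|^2\le(1+C/\log n)\,\mathrm E\min_g\|g-f\|^2+Cn^{-1}(\log n)^3(1+\log Q).$$

*Proof.* Condition on the candidates, and let $g^*$ be the closest to $f$. Put $B=\log n$ and $n'=n-m$, and let $Z_g$ be the centred mean of $(g-g^*)(X_i)$ over $i>m$. Then $\|\hat g-f\|^2\le\|g^*-f\|^2+2Z_{\hat g}$. Let $\eta=1/\log n$. By Bernstein's inequality, with probability at least $1-Q\mathrm e^{-t}$, all candidates satisfy

$$2Z_g\le2\|g-g^*\|(2Bt/n')^{1/2}+4Bt/n'\le\eta\|g-g^*\|^2+6Bt/(\eta n').$$

On that event, $(1-2\eta)\|\hat g-f\|^2\le(1+2\eta)\|g^*-f\|^2+6Bt/(\eta n')$. Integrate over $t$. □

Now let $f=f_{\gamma,\nu}$ with $\gamma\in\mathscr S$. Let $\nu^*$ be the largest point of $\mathscr G$ not exceeding $\nu$, and let $s$ be the smallest multiple of $n^{-1}$ with $s\ge r$. By (2.1) and (2.2), uniformly,

$$f(x)=c\{1+\gamma(\nu^*x)\}+O(n^{-1}),\qquad h_{\nu^*}/\mu_{\nu^*}=c(1+\gamma)+O(n^{-1}).\tag{A.1}$$

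If $\nu>n^2$ then, by (2.3),

$$h_{\nu^*}=1+\gamma+O(n^{-1}),\qquad\|f-1\|^2=\|\gamma\|^2+O(n^{-2}).\tag{A.2}$$

**Lemma A.2** *Uniformly in $\gamma\in\mathscr S$ and $\nu\ge1$,*

$$\mathrm E\|\hat f-f\|^2\le\{1+o(1)\}\min\Big\{\|f-1\|^2,\ (1+C/\nu)PN/n+\|f-1\|^2\Pr(\nu^*\notin\mathscr L)\Big\}+o(N/n).$$

*Proof.* Take $\alpha=\nu^*$, $M=\lceil T_0N\rceil$ and $\lambda_k=(1-|k/M|^s)_+$, and put $\hat g=\sum\lambda_k\hat\theta_k(\alpha)e_k$. The mean of $\hat\theta_k(\alpha)$ is $\int e_kh_\alpha/\mu_\alpha$, and $1-\lambda_k\le|k/M|^r$ for all $k$. So by (A.1),

$$\|\mathrm E\hat g-c(1+\gamma)\|\le cL^{1/2}(2\pi M)^{-r}+C/n.$$

Since $e_k^2+e_{-k}^2=2$, the integrated variance of $\hat g$ is at most $m^{-1}(\sum\lambda_k^2)\int h_\alpha\mu_\alpha^{-2}$. Here $\sum\lambda_k^2\sim4r^2T_0N/\{(r+1)(2r+1)\}$. Combining these bounds with (3.1), (2.3) and (A.1) gives

$$\mathrm E\|\hat f_{\nu^*,M,s}-f\|^2\le\{1+C/\nu+o(1)\}PN/n.$$

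Truncation does not increase the loss. This estimator is a candidate when $\nu^*\in\mathscr L$, and the constant 1 is always a candidate. Apply Lemma A.1 with $\log Q=O(\log n)$. □

If $\nu\le n^2$ then $\nu^*\in\mathscr L$ with certainty. For larger $\nu$ the next lemma reduces the search to a single test of uniformity. Write $\Pr_0$ and $\mathrm E_0$ for probability and expectation when $u$ is uniform on $[0,1)^m$.

**Lemma A.3** *If $n^2<\nu<2^{n^2}$ then, for every score $S$ and every $t$,*

$$\Pr(\nu^*\notin\mathscr L)\le\Pr\{S(\nu^*X)<t\}+Cn^2\nu\,{\Pr}_0(S\ge t).$$

*Proof.* Consider the points $\alpha\in\mathscr G$ in the interval $[2^\ell,2^{\ell+1})$ containing $\nu$. There are at most $n^2\nu$ of them, and they include $\nu^*$. Call $\alpha$ *resonant* if $|k\nu-j\alpha|\le n$ for some integers $j$ and $1\le k\le n^2$. In that case $1\le j\le3n^2$, because $\alpha>\nu/2>n^2/2$, and $|\nu^*-j\alpha/k|\le n+1$. Thus $\nu^*\in\mathscr L$ whenever the maximizer $\hat\alpha$ is resonant.

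Suppose $\alpha$ is not resonant. For $0<|k|\le n^2$, the distance from $k\nu/\alpha$ to the integers exceeds $n/\alpha$. Summing a geometric series over the range of $j$ in (2.2), we obtain

$$\alpha^{-1}\Big|\sum_je_k\{\nu(u+j)/\alpha\}\Big|\le n^{-1}.$$

For other $k$ the left-hand side is at most $2^{3/2}$. Hence, by (2.1), $h_\alpha\le c(\mu_\alpha+C/n)\le1+C/n$. The joint density of $\alpha X$ is therefore bounded by a constant, and $\Pr\{S(\alpha X)\ge t\}\le C\Pr_0(S\ge t)$.

If $S(\nu^*X)\ge t$ and every non-resonant point scores less than $t$, then $\hat\alpha$ is resonant. The union bound completes the proof. □

**Lemma A.4** *Let $u_1,\dots,u_m$ be independent with density $h\le C$. Let $S=\sum_{0<|k|\le M}w_kY_k^2$, where $w_k=w_{-k}\in[0,1]$, and put $A=\sum w_k(\int he_k)^2$. Then*

$$\mathrm ES=\sum w_k+(m-1)A,\qquad\operatorname{var}S\le C(mA+M).$$

*Proof.* We have $S=\sum w_k+m^{-1}\sum_{i\ne i'}\Psi(u_i,u_{i'})$, where $\Psi(u,u')=\sum w_ke_k(u)e_k(u')$. This gives the mean. By the variance formula for $U$-statistics and orthonormality,

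$$\operatorname{var}S\le4m\,\mathrm E[\mathrm E\{\Psi(u_1,u_2)\mid u_1\}^2]+2\,\mathrm E\Psi(u_1,u_2)^2\le4m(\sup h)A+4(\sup h)^2M.\qquad\square$$

Apply this with $w_k=1-|k/M|^{2s}$ and $S=S_{M,s}(\nu^*X)$, for $\nu>n^2$. By (A.2), $A=\sum w_k\theta_k^2+O(n^{-1})$, and $\sum w_k\theta_k^2$ lies between $\|\gamma\|^2-L(2\pi M)^{-2r}$ and $\|\gamma\|^2$. Therefore

$$\mathrm ES\ge\sum w_k+m\|\gamma\|^2-nL(2\pi M)^{-2r}-C,\qquad\operatorname{var}S\le C(n\|\gamma\|^2+M).\tag{A.3}$$

**Lemma A.5** *Let $Y=(Y_k)_{0<|k|\le M}$, with Euclidean norm $|Y|$.*

*(a) If $y^2M/n\to0$ then, for fixed $0<\eta<1$,*

$${\Pr}_0(|Y|\ge y)\le(3/\eta)^{2M}\exp[-\tfrac12\{(1-\eta)^2+o(1)\}y^2].$$

*(b) Let $K>0$, take $\beta,T,D$ from Section 3.3, and put $M=\lceil TN\rceil$. For fixed $0<\epsilon<1$,*

$${\Pr}_0\{S_{M,s}\ge(D/\beta+\epsilon)N\}\le\exp[-\{K+\tfrac12\beta\epsilon+o(1)\}N].$$

*Proof.* Under $\Pr_0$, the variable $m^{-1/2}\sum z_ke_k(u_1)$ has mean zero and variance $|z|^2/m$, and is bounded by $\delta=|z|(2M/m)^{1/2}$. Since $\mathrm e^x\le1+x+\frac12x^2\mathrm e^{|x|}$,

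$$\mathrm E_0\exp(z\cdot Y)\le\exp(\tfrac12|z|^2\mathrm e^\delta).\tag{A.4}$$

The unit sphere has an $\eta$-net of at most $(3/\eta)^{2M}$ points. If $|Y|\ge y$, then $x\cdot Y\ge(1-\eta)y$ for some $x$ in the net. Markov's inequality and (A.4), with $z=(1-\eta)yx$, give (a).

For (b), note that $N^2/n\to0$. By (a) we may choose $y$, a large constant multiple of $N^{1/2}$, so that $\Pr_0(|Y|\ge y)\le\mathrm e^{-(K+1)N}$. Let $\zeta$ have independent centred normal coordinates with variances $\beta w_k$, and put $y'=y+2M^{1/2}$. If $|Y|\le y$, then

$$\mathrm E_\zeta\{\mathrm e^{\zeta\cdot Y};|\zeta|\le y'\}=\mathrm e^{\beta S_{M,s}/2}\,{\Pr}_\zeta\{|\zeta+(\beta w_kY_k)_k|\le y'\}\ge\tfrac12\mathrm e^{\beta S_{M,s}/2},$$

because $\mathrm E|\zeta|^2\le2M$. Take $\mathrm E_0$ and use (A.4), in which $\delta\to0$ uniformly for $|z|\le y'$. This gives

$$\mathrm E_0(\mathrm e^{\beta S_{M,s}/2};|Y|\le y)\le\mathrm e^{o(N)}\,\mathrm E\,\mathrm e^{|\zeta|^2/2}=\mathrm e^{o(N)}\prod_k(1-\beta w_k)^{-1/2}=\exp[\{\tfrac12D-K+o(1)\}N].$$

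The last step is a Riemann sum approximation, using (3.4). Markov's inequality gives (b). □

### A.2. UPPER BOUNDS IN THEOREM 3.2(i)–(iii)

*Case (i).* Assume only that $\limsup N^{-1}\log\omega\le K$, where $0<K<\infty$. We claim that, uniformly in $\gamma\in\mathscr S$ and $1\le\nu\le\omega$,

$$\text{either}\quad\|f-1\|^2\le\{D(K)+4\epsilon\}N/n\quad\text{or}\quad\|f-1\|^2\Pr(\nu^*\notin\mathscr L)\le C/n.\tag{A.5}$$

By (A.2) it is enough to treat $\nu>n^2$ and $n\|\gamma\|^2\ge(D+3\epsilon)N$. Take $M=\lceil TN\rceil$, $S=S_{M,s}(\nu^*X)$ and $t=(D/\beta+\epsilon)N$. By (3.4), $2\int w-L(2\pi T)^{-2r}=D/\beta-D$. So (A.3) gives

$$\mathrm ES-t\ge m\|\gamma\|^2-\{D+\epsilon+o(1)\}N\ge C^{-1}n\|\gamma\|^2.$$

By Chebyshev's inequality, $\Pr(S<t)\le C/(n\|\gamma\|^2)$. By Lemma A.5(b), $n^2\omega\Pr_0(S_{M,s}\ge t)=o(n^{-1})$. Now Lemma A.3 proves (A.5).

When $\nu\ge\omega/2\to\infty$, Lemma A.2 and (A.5) give the upper bound in (i). If the limit in (i) is zero, apply (A.5) with $K=K^*$.

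*Case (ii).* Put $\lambda=\log\omega$, and let $M$ be the least integer with $nL(2\pi M)^{-2r}\le\epsilon\lambda$. Then $M\asymp(n/\lambda)^{1/(2r)}=o(N)$, so $M=o(\lambda)$ and $M\lambda/n\to0$. Take $t=(2+\epsilon)\lambda$. Since $S_{M,s}\le|Y|^2$, Lemma A.5(a) with small $\eta$ gives

$$n^2\omega\,{\Pr}_0(S_{M,s}\ge t)\le n^2\mathrm e^{-\epsilon\lambda/4}=o(n^{-1}).$$

If $n\|\gamma\|^2\ge(2+4\epsilon)\lambda$, then (A.3) gives $\mathrm ES-t\ge C^{-1}n\|\gamma\|^2$. As before, $\|f-1\|^2\Pr(\nu^*\notin\mathscr L)\le C/n$, and by Lemma A.2 the risk is $O(N/n)=o(\lambda/n)$. For all other shapes, Lemma A.2 and (A.2) bound the risk by $\{2+4\epsilon+o(1)\}\lambda/n$.

*Case (iii).* If $\rho=\infty$, Lemma A.2 and (A.2) suffice. Let $\rho<\infty$, and define $\eta$ by $1-\eta=\mathrm e^{-\epsilon}$. By (2.1), $\Gamma$ is totally bounded in the uniform norm. Hence there is a fixed $j_0$ such that, for each $\gamma\in\Gamma$, some $g_j$ with $j\le j_0$ is uniformly within $\eta$ of $1+(1-\eta)\gamma$. Then $g_j\ge(1-\eta)(1+\gamma)$, so $\int(1+\gamma)\log g_j\ge I(\gamma)-\epsilon$.

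Take $t=m(\rho+\epsilon)$. Since $\mathrm E_0\exp S_j=1$, we have $n^2\omega\Pr_0(S_j\ge t)\le n^2\omega\mathrm e^{-t}\to0$. If $I(\gamma)\ge\rho+3\epsilon$, then by (A.2) $S_j(\nu^*X)$ has mean at least $m(\rho+2\epsilon)-C$ and variance $O(n)$. Lemmas A.2 and A.3 then show that the risk tends to zero uniformly. For all other shapes it is at most $H(\rho+3\epsilon)+o(1)$. Let $\epsilon\to0$.

### A.3. LOWER BOUNDS WHEN THE FREQUENCY IS KNOWN

Let $\nu=\lfloor\omega\rfloor$. If $U$ has density $1+\gamma$, and $V$ is independent of $U$ and uniform on $\{0,\dots,\nu-1\}$, then $(U+V)/\nu$ has density $f_{\gamma,\nu}$. Averaging an estimator of $f_{\gamma,\nu}$ over the $\nu$ cycles gives an estimator of $1+\gamma$ with no greater loss. Auxiliary randomization can be removed by Jensen's inequality. Hence

$$R_n(\Gamma,\omega)\ge R_n(\Gamma,1),\tag{A.6}$$

and the same comparison holds for Bayes risks. We also need the classical bounds

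$$R_n(\mathscr S,1)\ge\{P+o(1)\}N/n,\qquad R_n(\mathscr H,1)\ge C^{-1}N/n.\tag{A.7}$$

We recall their proof, since Theorem 3.3 uses the priors. The van Trees inequality (Gill and Levit 1995) bounds the quadratic Bayes risk for a scalar parameter from below by the reciprocal of the sum of two terms: the mean Fisher information of the sample, and the Fisher information of the prior.

Let $\zeta_k$ be independent, with a common smooth, compactly supported density whose second moment is less than 1 and whose information is at most $1+\epsilon$. Put $M=\lceil T_0N\rceil$, $\sigma_k^2=|M/k|^r-1$ and $\gamma=n^{-1/2}\sum_{0<|k|<M}\sigma_k\zeta_ke_k$. Then

$$\sup|\gamma|\le Cn^{-1/2}\sum_{k\ge1}(M/k)^{r+1/4}\to0,$$

so the sample information for each $\theta_k$ is $n\{1+o(1)\}$. The Bayes risk is therefore at least

$$(1+\epsilon)^{-1}n^{-1}\sum\sigma_k^2/(1+\sigma_k^2)\sim(1+\epsilon)^{-1}PN/n.$$

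The sum $\sum|2\pi k|^{2r}\theta_k^2$ has independent terms of size $O(M^{-1})$, and by (3.1) its mean tends to $L\,\mathrm E\zeta_1^2<L$. By Hoeffding's inequality, $\Pr(\gamma\notin\mathscr S)\le\mathrm e^{-M/C}$. Estimators may be taken bounded, so conditioning the prior on $\mathscr S$ has negligible effect.

For $\mathscr H$, apply the same inequality to $\gamma(u)=c_0(M/n)^{1/2}\sum_{j=0}^{M-1}\zeta_j\chi(Mu-j)$, $0\le u<1$. Here $\chi$ is smooth and supported in $(0,1)$, with mean zero and unit norm, and $c_0$ is so small that $\gamma\in\mathscr H$.

### A.4. LOWER BOUNDS DUE TO THE UNKNOWN FREQUENCY

The next lemma adapts the change of measure in the strong converse to the channel coding theorem (Wolfowitz 1957).

**Lemma A.6** *Let $\Pi$ be a prior on $\{\gamma\in\Gamma:\|\gamma\|^2\ge d\}$, and let $U=(U_1,\dots,U_n)$ have density $\Lambda(u)=\int\prod_i\{1+\gamma(u_i)\}\,\Pi(\mathrm d\gamma)$. Let $\nu$ be independent of $\gamma$ and uniform on the integers in $[\omega/2,\omega]$, where $\omega\ge4$. Then for every $t$, the Bayes risk for estimating $f_{\gamma,\nu}$ is at least*

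$$d\,[1-\Pr\{\log\Lambda(U)>t\}-Cn^3\mathrm e^t/\omega]-C/n.$$

*Proof.* By truncation we may assume $\|\check f\|\le C$. Let $Q_\nu$ be the projection onto the span of $e_{k\nu}$, $0<|k|\le n$. Each basis function belongs to at most $n$ of these spaces, so $\sum_\nu\|Q_\nu\check f\|^2\le Cn$. The set $\mathscr W=\{\nu:\|Q_\nu\check f\|>n^{-1}\}$ thus has at most $Cn^3$ elements.

If the true $\nu$ is not in $\mathscr W$, then $\|\check f-f\|\ge\|Q_\nu f\|-n^{-1}\ge\|\gamma\|-C/n$, and the loss is at least $d-C/n$.

Given $\nu$, the sample has density $\Lambda(\nu x)$, and its folded version is distributed as $U$. There are at least $\omega/4$ values of $\nu$. Therefore

$$\Pr(\nu\in\mathscr W)\le\Pr\{\log\Lambda(U)>t\}+\frac{4\mathrm e^t}{\omega}\int_{(0,1)^n}\#\mathscr W(x)\,\mathrm dx.\qquad\square$$

*Case (i).* By (A.6) and (A.7) it remains to obtain the bound $D(K)N/n$ for $K>0$. Fix $0<\tau<1$, and let $\beta,T,w,v,D'$ be the quantities of Section 3.3 with $(K,L)$ replaced by $(\tau K,\tau L)$. Multiplying a function satisfying (3.2) by $\tau$ shows that $D'\ge\tau D(K)$.

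Put $M=\lceil TN\rceil$, $w_k=1-|k/M|^{2r}$ and $v_k=\beta w_k/(1-\beta w_k)$, for $0<|k|\le M$. Let $z_k$ be independent centred normal variables with variances $v_k$, and put $\gamma_z=n^{-1/2}\sum z_ke_k$. By Chebyshev's inequality, in probability,

$$N^{-1}|z|^2\to D',\qquad N^{-1}\sum w_kz_k^2\to2\int wv,\qquad n^{-1}\sum|2\pi k|^{2r}z_k^2\to\tau L.$$

Let $\mathscr E$ be the set of $z$ for which all three quantities are within $\epsilon_n$ of their limits, where $\epsilon_n\to0$ so slowly that $\Pr(\mathscr E)\to1$. On $\mathscr E$ we have $\sup|\gamma_z|\le|z|(2M/n)^{1/2}\to0$, and so $\gamma_z\in\mathscr S$. Let $\Pi$ be the law of $\gamma_z$ given $\mathscr E$. We may take $d=(D'-\epsilon_n)N/n$.

Condition on the true value of $z$. The estimates that follow are uniform over true values in $\mathscr E$. Define $Y_k$ from $U_1,\dots,U_n$, and let $G$ be the matrix with entries $n^{-1}\sum_ie_k(U_i)e_{k'}(U_i)$. Its mean is within $o(1)$ of the identity in operator norm, and the variances of its entries sum to $O(M^2/n)=o(1)$. So $G$ is within $o_p(1)$ of the identity. Hence, uniformly in $z\in\mathscr E$,

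$$\sum_i\log\{1+\gamma_z(U_i)\}=z\cdot Y-\tfrac12\{1+o(1)\}z^{\mathsf T}Gz=z\cdot Y-\tfrac12|z|^2+o_p(N).$$

Exponentiate, integrate over $\mathscr E$, and then extend the Gaussian integral to all $z$. Since $v_k/(1+v_k)=\beta w_k$, we obtain

$$\log\Lambda(U)\le\tfrac12\beta\sum w_kY_k^2-\tfrac12\sum\log(1+v_k)+o_p(N).$$

By Lemma A.4, $\sum w_kY_k^2=2N\int w(1+v)+o_p(N)$. So by (3.4), $\log\Lambda(U)\le\tau KN+o_p(N)$. Apply Lemma A.6 with $t=\frac12(1+\tau)KN$, and let $\tau\to1$.

*Case (ii).* Put $\lambda=\log\omega$. Let $\Pi$ be concentrated at a multiple $\gamma$ of a fixed non-zero member of $\Gamma$, with $\|\gamma\|^2=2(1-2\epsilon)\lambda/n$. Then $\sup|\gamma|\to0$. So $\log\Lambda(U)$ has mean $nI(\gamma)\sim(1-2\epsilon)\lambda$ and variance $O(\lambda)$. Apply Lemma A.6 with $t=(1-\epsilon)\lambda$, and let $\epsilon\to0$.

*Case (iii).* Let $\Pi$ be concentrated at a fixed $\gamma\in\Gamma$ with $I(\gamma)<\rho$, and take $t=n\rho'$ with $I(\gamma)<\rho'<\rho$. By the law of large numbers and Lemma A.6, $\liminf R_n(\Gamma,\omega)\ge\|\gamma\|^2$. By continuity of $H$, the supremum over such $\gamma$ is $H(\rho)$.

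This proves parts (i)–(iii) of Theorem 3.2.

### A.5. PROOFS OF THEOREM 3.1 AND THEOREM 3.2(iv)

If Theorem 3.1 were false, there would be pairs $(n,\omega)$ with $n\to\infty$ along which $R_n(\hat f;\Gamma,\omega)/\Delta\to\infty$ or $R_n(\Gamma,\omega)/\Delta\to0$. Along a subsequence, either $\log\omega=O(N)$ or one of cases (ii) and (iii) holds. The first possibility is excluded by Lemma A.2 and (A.5)–(A.7), none of which requires $\omega\to\infty$. The others are excluded by Theorem 3.2(ii) and (iii).

For Theorem 3.2(iv), the lower bound is (A.6). Write $R=R_n(\mathscr H,1)$. By (A.7) we can choose $\kappa>0$ with $D(\kappa)<\liminf nR/N$. Let $\check\gamma$ be an estimator based on $n$ observations from $1+\gamma$, with $|\check\gamma|\le1$ and maximum risk at most $(1+n^{-1})R$.

For $\alpha\in\mathscr G$ put $\delta=\min\{\frac12,(\log n)^{-1/2}+\alpha^{-1/2}\}$. Discard those of $X_1,\dots,X_m$ that exceed $\lfloor\alpha\rfloor/\alpha$, and fold the rest. Form $n$ new values, each of which is, independently, a fresh uniform variable with probability $\delta$, and otherwise the next unused folded value. If none is left, use a uniform variable. Compute $\check\gamma$ from the new values. For each $\alpha\in\mathscr L$ add the truncated candidate

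$$\hat\theta_0(\alpha)\{1+(1-\delta)^{-1}\check\gamma(\alpha x)\}.$$

Consider $\alpha=\nu^*$, for which $\delta\to0$. The folded values have density $1+\gamma+O(n^{-1})$, by (A.1), and their expected number is $n\{1-o(\delta)\}$. By Hoeffding's inequality they run out with probability $o(n^{-1})$. Up to that probability, the new values form a random sample from a density $1+(1-\delta)\gamma+O(n^{-1})$.

Since $1+(1-\delta)\gamma\ge\delta$, the likelihood ratio of this sample, relative to a sample from $1+(1-\delta)\gamma$, has variance at most $\{1+C/(n^2\delta)\}^n-1=O\{1/(n\delta)\}$. The loss is bounded and $(1-\delta)\gamma\in\mathscr H$. So by the Cauchy–Schwarz inequality,

$$\mathrm E\|\check\gamma-(1-\delta)\gamma\|^2\le R+C\{R/(n\delta)\}^{1/2}+C/n\sim R.$$

Also $\mathrm E\{\hat\theta_0(\nu^*)-c\}^2=O(n^{-1})$. By (2.3) and (A.1), the new estimator at $\nu^*$ has risk at most $\{1+o(1)\}R$. Lemma A.2 therefore holds with $R$ in place of $PN/n$, and (A.5) with $K=\kappa$ completes the proof. The randomization may again be averaged out.

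### A.6. PROOF OF THEOREM 3.3

The asymptotic formulae in Theorem 3.2(i)–(iii) are unchanged if the sample size is multiplied by $1+o(1)$, or $\omega$ by a fixed positive factor. We use this in both bounds.

For an interval $\mathscr I$ containing $m_{\mathscr I}$ of the first $m$ data, rescale those data to $(0,1)$ and compute $\hat f$ from them. Transform the result back to $\mathscr I$ as a density, and multiply by $m_{\mathscr I}/m$. Each partition of $(0,1)$ into at most $\log n$ intervals, with endpoints that are multiples of $n^{-3}$, gives one candidate by joining these pieces. Truncate the candidates and apply Step 4. Lemma A.1 holds with $\log Q=O\{(\log n)^2\}$, so it suffices to exhibit one candidate with the stated risk.

Round each $t_j$ to the grid, obtaining intervals $\mathscr I_j$. Let $f^\circ$ have mass $\pi_j$ on $\mathscr I_j$, and be proportional there to the periodic function that defines $f$ on $(t_{j-1},t_j)$. Both $\int|f^\circ-f|$ and $\|f^\circ-f\|^2$ are $O(n^{-3})$. The two sample distributions thus differ by $O(n^{-2})$ in total variation, and replacing $f$ by $f^\circ$ changes the risk by $o(n^{-1})$.

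Under $f^\circ$, given the counts, the rescaled data in $\mathscr I_j$ are a random sample from some $f_{\gamma,\nu}$ with $\gamma\in\Gamma_j$ and $\omega_j/4\le\nu\le2\omega_j$. Here we use the invariance of $\Gamma_j$ under translation. Outside an event of probability $o(n^{-2})$ we have $|m_{\mathscr I_j}-m\pi_j|\le n^{2/3}$. Replacing $m_{\mathscr I_j}/m$ by $\pi_j$ alters the candidate by $O\{n^{-1}(\log n)^2\}$ in mean integrated square. Theorem 3.2 and Minkowski's inequality now give the upper bound.

For the lower bound, give the $f_j$ independent priors from Sections A.3 and A.4, nearly least favourable for sample sizes $n_j=\lceil n\pi_j+n^{2/3}\rceil$. The counts in the intervals are independent of the $f_j$, and are at most $n_j$ with probability tending to 1. Given the counts, only the data in the $j$th interval carry information about $f_j$. Bayes risk does not increase with sample size, and the loss on the $j$th interval is $\pi_j^2l_j^{-1}$ times the loss for $f_j$. Summing over $j$ completes the proof.

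### A.7. PROOF OF PROPOSITION 2.1

Put $d=\lceil(n/\omega)^{1/(2r+1)}\rceil$, $q=d\omega$ and $A=c_0d^{-r}$, with $c_0$ so small that $A\cos(2\pi du)$ belongs to $\mathscr H$. Then $q\to\infty$ and

$$A^2\asymp q/n\asymp(\omega/n)^{2r/(2r+1)}\to0.$$

Take $f=1+AF$ on $(0,1)$, where $F(x)=\cos(2\pi qx)$ there and $F=0$ elsewhere. Call a basis function *interior* if it is supported in $[0,1]$. Fix a small $\epsilon>0$.

If $p>\epsilon q$, there are at least $p-C$ interior scaling functions, and each has $\operatorname{var}\hat b_\ell\sim n^{-1}$. The risk is then at least $\epsilon q/(2n)$, as required.

Otherwise let $k_0$ be the largest $k$ with $p_k\le\epsilon q$. Expand $F$ in the scaling functions of resolution $p_{k_0}$ and the wavelets with $k\ge k_0$. Three groups of terms contribute little to $\|F\|^2=\frac12$:

- At each level, boundedly many non-interior functions meet $(0,1)$. Together they contribute $O(p_{k_0}^{-1})=o(1)$.
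- Interior scaling functions contribute at most $C\sup_{\xi\ge1/\epsilon}|\int\phi(x)\mathrm e^{2\pi\mathrm i\xi x}\mathrm dx|^2$. This is small with $\epsilon$, by the Riemann–Lebesgue lemma.
- Since $\int\psi=0$, interior wavelets satisfy $|\int F\psi_{k\ell}|\le Cp_k^{-1/2}\min(1,q/p_k)$. Those with $p_k>q/\epsilon$ contribute at most $C\epsilon^2$.

The constants in the last two bounds do not depend on $\epsilon$. Hence, for small $\epsilon$, the interior wavelets with $\epsilon q/2<p_k\le q/\epsilon$ have coefficients $b_{k\ell}=\int f\psi_{k\ell}$ satisfying $\sum b_{k\ell}^2\ge A^2/4$ and $|b_{k\ell}|=O(n^{-1/2})$.

For these wavelets, $\psi_{k\ell}(X_1)$ has variance tending to 1 and is bounded by $O(q^{1/2})=o(n^{1/2})$. By the Berry–Esseen theorem, $\Pr(b_{k\ell}\hat b_{k\ell}\le0)$ is bounded away from zero. On that event $(W_{k\ell}\hat b_{k\ell}-b_{k\ell})^2\ge b_{k\ell}^2$. Bessel's inequality now shows that the risk is at least a constant multiple of $A^2$. □
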